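# Self-Conditioned Score Estimation in Diffusion Models: SGD Matches the Best Gaussian Mixture on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for gradient-trained score networks typically need a sample size exponential in the dimension, or strong assumptions on the data and the initialization. We show that self-conditioning, in which the network reads its own earlier predictions, changes this. We train a randomly initialized two-layer ReLU network by stochastic gradient descent (SGD) on the denoising score matching loss. For every data distribution with an exponential tail, its expected score error exceeds that of the best mixture of $k$ identity-covariance Gaussians by at most $\epsilon$. The same sharp oracle inequality holds for the KL error of the sampler. Width, sample size and running time are quasi-polynomial in the dimension, $k$ and $1/\epsilon$.

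In particular, SGD learns every such mixture, with no separation, minimum weight or warm start. More generally, it learns every distribution at a cost whose exponent is governed by the deficit in the Gaussian log-Sobolev inequality, and depends only polylogarithmically on the dimension. Two lower bounds complete the picture. No statistical query algorithm attains the oracle inequality in less than quasi-polynomial time, and every fixed kernel needs an exponentially large norm on some Gaussian mixture.

## 1 Introduction

A diffusion model generates data by reversing a noising process [2, 3]. The reversal requires the score of the noised data, which is learned by fitting a neural network to a denoising loss. Most statistical analyses assume that this non-convex problem is solved exactly [4, 5].

Han, Razaviyayn and Xu [1] removed that assumption for a wide two-layer ReLU network trained by gradient descent. Their rate is $\tilde O(N^{-2/(d+3)})$ for $N$ samples in dimension $d$, so $N$ must be exponential in $d$. They ask whether structure in the data can improve this dependence, and whether stochastic methods can be analyzed.

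The standard test case in high dimension is a mixture of $k$ Gaussians, whose score is a softmax network with $k$ neurons. Gradient descent was known to succeed for two components, or for well-separated components from a warm start [6]. Gatmiry, Kelner and Lee [7] learned identity-covariance mixtures in quasi-polynomial time by clustering and piecewise polynomial regression. They left open whether a gradient-trained network can do so.

**Our Work and Contributions.** We keep the two-layer architecture and the initialization of [1], and add to the input the previous prediction and a few running statistics of earlier predictions. Let $M$ be the sum of $d$, the scale of the data, the inverse stopping time, $1/\epsilon$ and $\log k$.

1. *A sharp oracle inequality for SGD* (Theorem 3.8). At cost $M^{O(\log(kM))}$, and for every data distribution,
$$\mathbb E[\text{score error of the network}]\le\inf_{k\text{-mixtures}}[\text{score error of the mixture}]+\epsilon .$$
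So SGD performs as well as an exact minimizer of the population loss over all $k$-mixture scores. The mixture components may also be multiplied by polynomials.

2. *Mixtures and noisy manifolds* (Corollary 3.9). SGD learns the whole class of finite and continuous mixtures studied in [7]. The exponent drops from the seventh power of a logarithm to the first, and no minimum weight is needed.

3. *A nonparametric guarantee* (Theorem 3.10). Every distribution with log-Sobolev deficit at most $\delta$ is learned to squared Hellinger error $O(\epsilon)$ at cost $\exp(O((1+\delta)\epsilon^{-1}\log^2(M+\delta)))$.

4. *Lower bounds* (Section 4). Quasi-polynomial cost is necessary for the first result among statistical query algorithms. Without self-conditioning, a linearized network needs norm $2^{\Omega(d^{1/4})}$ on some Gaussian mixture.

The proof never approximates the true score by a network. We show that SGD leaves a residual uncorrelated with every low-degree polynomial, even after multiplication by a Gaussian bump in the network's own past predictions. The likelihood ratio between a Gaussian component and the trained model is dominated, with high probability, by a function of this form. Its mean is then at most about one, so no mixture can do noticeably better than the model.

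**Related Literature.** Three lines of work are close to ours.

The first concerns gradient training of score networks. Besides [1, 6], there are SGD guarantees under a Polyak–Łojasiewicz condition [15]. We assume nothing about the loss landscape. Self-conditioning is due to Chen, Zhang and Hinton [13], and training on detached rollouts, as we do, appears in [14].

The second concerns algorithms for Gaussian mixtures. When the data are exactly a finite location mixture, moment methods can be faster than our bound [10, 11, 12]. Chen and Kalavasis [9], improving on [8], learn well-conditioned mixtures in quasi-polynomial time. They cover covariances that we do not, and they also use Gaussians multiplied by squared polynomials. These are purpose-built algorithms analyzed on data from a mixture. We know of no earlier quasi-polynomial guarantee for gradient training on arbitrary location mixtures, nor of one with a sharp KL oracle inequality under arbitrary misspecification.

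The third supplies our tools. The regret analysis of a wide ReLU network follows [16]. Using regret to handle inputs produced by the learner is the idea of [17]. That local optimality of a loss implies calibration is shown in [18], and that calibration yields comparisons with other predictors underlies [19, 20]. The inequality $\mathbb E[q/\hat p]\le1$ is the classical optimality condition for mixture likelihoods [21].

## 2 Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm, $\gamma=\mathcal N(0,I_d)$, $\phi$ for its density, and $\mathsf H^2(P,Q)=1-\int\sqrt{pq}$.

**Forward Process.** Let $X_0\sim P$ and $dX_s=-\frac12X_s\,ds+d\tilde B_s$, with $\tilde B$ a Brownian motion. The law of $X_s$ is $P_s$, with density $p_s$. As usual, the goal is to learn $P_{T_0}$ for a stopping time $T_0\in(0,1]$.

**Time-reversed Process.** Put $t=e^{-s}$, $t_*=e^{-T_0}$ and $Y_t=\sqrt t\,X_s$. Given $X_0$, the process $Y$ is a Brownian bridge from $0$ to $X_0$ on $[0,1]$. Hence, for a Brownian motion $B$ independent of $X_0$,
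$$dY_t=\xi_t\,dt+dB_t,\qquad \xi_t:=\frac{X_0-Y_t}{1-t}=X_0-\int_0^t\frac{dB_{t'}}{1-t'}.\tag{2.1}$$
In its own filtration, $Y$ has the Föllmer drift $b_t=\mathbb E[\xi_t\mid Y_t]$ (see [22]), and $\nabla\log p_s(X_s)=\sqrt t\,b_t-X_s$.

A model is a bounded drift $u_t$ that is a function of the path up to time $t$. Its sampler runs $dY=u\,dt+dB$ from $Y_0=0$ and returns $Y_{t_*}/\sqrt{t_*}$, whose law we call $\hat P$. Let $\mathbb P$ and $\hat{\mathbb P}$ be the path laws of the data and the model on $[0,t_*]$. Their densities with respect to Wiener measure are
$$\frac{p_{T_0}}{\phi}\Big(\frac{Y_{t_*}}{\sqrt{t_*}}\Big)\qquad\text{and}\qquad\exp\Big(\int_0^{t_*}\langle u_t,dY_t\rangle-\frac12\int_0^{t_*}|u_t|^2dt\Big).\tag{2.2}$$

**Score Matching.** Regressing $u_t$ on the noisy label $\xi_t$ is denoising score matching. By Girsanov's theorem, its excess risk satisfies
$$\mathcal E:=\frac12\,\mathbb E_{\mathbb P}\int_0^{t_*}|u_t-b_t|^2dt=\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\ge \mathrm{KL}(P_{T_0}\|\hat P).\tag{2.3}$$
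The model also gives an ordinary score estimator $\hat s(x,s)=\sqrt t\,\mathbb E_{\mathbb P}[u_t\mid Y_t=\sqrt t\,x]-x$. This is an average over a Brownian bridge and does not involve $P$. By Jensen's inequality,
$$\frac12\int_{T_0}^\infty\mathbb E|\hat s(X_s,s)-\nabla\log p_s(X_s)|^2ds\le\mathcal E.\tag{2.4}$$

**Benchmark Class.** Fix $R\ge1$. For integers $k\ge1$ and $r\ge0$, let $\mathcal G_{k,r}$ consist of the distributions with density
$$q(x)=\sum_{i=1}^k\pi_i\,g_i(x)\,\phi(x-\mu_i).$$
Here $\pi$ is a probability vector, $|\mu_i|\le R$, and $g_i\ge0$ is a polynomial of degree at most $2r$ with $\int g_i(x)\phi(x-\mu_i)dx=1$.

For $r=0$ these are the Gaussian mixtures. In that case, (2.3) applied to the drift of $Q$ shows that $\mathrm{KL}(P_{T_0}\|Q)$ equals the left side of (2.4), with $\hat s$ the exact score of the forward process started from $Q$ at time $T_0$.

**Neural Network-Based Parameterization.** Given $\epsilon\in(0,1)$, set
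$$M=M_0+d+R+\frac1{T_0}+\frac1\epsilon+r+\log k,\qquad L=\log k+(r+1)\log M,\qquad A=M^4,$$
$$J=\lceil M^{CL}\rceil,\qquad N=J^8,\qquad m=2J^{40},\qquad\eta=J^{-2},$$
where $C$ and $M_0$ are large absolute constants. The second line gives the number of time steps, the sample size, the width and the learning rate. The network is
$$F_W(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\max\{w_j^\top x,0\}\in\mathbb R^d .$$
For $j\le m/2$ we draw $a_j\sim\mathrm{Unif}\{\pm1\}^d$ and $w_j(0)\sim\mathcal N(0,I)$ independently. The other neurons are copies with $a_j$ negated, so $F_{W_0}\equiv0$. Only $W=(w_j)$ is trained.

Let $h=t_*/J$ and $t_n=nh$. The drift equals a vector $u_n$ on $[t_n,t_{n+1})$. The model tracks the running mean $\bar u_t=t^{-1}\int_0^tu$ (with $\bar u_0=0$) and
$$z_t=\Big(\sqrt t\,\bar u_t,\ \Big(\int_0^t|u_{t'}-\bar u_t|^2dt'\Big)^{1/2}\Big),\qquad I_t=\int_0^t\langle u_{t'},dY_{t'}-u_{t'}dt'\rangle .$$
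At grid times these are computed from running sums. The state is $\theta_n=(Y_{t_n},u_n,z_{t_n},I_{t_n})$.

Let $\Pi_a$ be the projection onto the ball of radius $a$, and let $\mathbf e_n\in\mathbb R^J$ be the one-hot code of $n$. The input is
$$x_n=(z_{t_n},\,c_n,\,A^2),\qquad c_n=\big(c_n',\sqrt{1-|c_n'|^2}\big),\qquad c_n'=\Pi_1\big((\theta_n,\mathbf e_n)/A^3\big).$$
It has dimension at most $2J$, and $|x_n|\le2A^2$. The recursion is
$$u_0=0,\qquad u_{n+1}=\Pi_A\big(u_n+F_W(x_n)\big).\tag{2.5}$$

> **Algorithm 1.** For $\tau=0,\dots,N-1$:
> 1. Draw a fresh $X_0\sim P$ and simulate $Y$ and $\xi$ on the grid.
> 2. Run (2.5) with weights $W_\tau$.
> 3. Holding all $u_n$ and $x_n$ fixed, set $W_{\tau+1}=W_\tau-\eta\nabla\mathcal L_\tau(W_\tau)$, where
> $$\mathcal L_\tau(W)=\frac1{2J}\sum_{n<J}|u_n+F_W(x_n)-\xi_{t_n}|^2 .$$
>
> Return $W_\tau$ for a uniformly random $\tau<N$.

We write $\nabla F_W(x)[\Delta]=m^{-1/2}\sum_ja_j\mathbb I\{w_j^\top x\ge0\}\Delta_j^\top x$, so that $F_W(x)=\nabla F_W(x)[W]$.

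## 3 Main Results

We make one assumption on the data.

**Assumption 3.1.** $\mathbb E\exp(|X_0|/R)\le2$.

From now on, $\mathbb E$ averages over the initialization, the training run and an independent test path $Y\sim\mathbb P$.

Given $Q\in\mathcal G_{k,r}$, let $\mathbb Q$ be the path law with density $(q/\phi)(Y_{t_*}/\sqrt{t_*})$ with respect to Wiener measure. Write $\Lambda=d\mathbb Q/d\hat{\mathbb P}=\sum_i\pi_i\Lambda_i$, with one term for each component. By (2.2) and (2.3), whenever $\mathrm{KL}(P_{T_0}\|Q)$ is finite,
$$\mathbb E\,\mathcal E=\mathrm{KL}(P_{T_0}\|Q)+\mathbb E\log\Lambda.\tag{3.1}$$
Sections 3.1–3.3 show that the trained model is calibrated. Section 3.4 uses this to bound each $\Lambda_i$, and Section 3.5 concludes.

In the proofs, constants in $O(\cdot)$ are absolute and do not depend on $C$ or $M_0$. We take $C$ large compared with them, so that $J$ exceeds every quantity $M^{O(L)}$ below. We then take $M_0$ so large that $J^{100}\le e^{M^2}$, which is possible because $L\le M\log M$. A polynomial is *tame* if its degree is $O(L)$ and the norms of its coefficients sum to $M^{O(L)}$.

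**Lemma 3.2.** Fix any $W$. The event
$$\Omega=\Big\{|X_0|+\sup_{t\le t_*}|\xi_t|\le A,\ \ \sup_{t\le t_*}|I_t|\le3A^2\Big\}$$
has probability at least $1-e^{-M^2}$. On $\Omega$ we have $|Y_t|\le A$ and $|\theta_n|\le4A^2$. Moreover, the $L^a$ norms of $Y_t,\xi_t,I_t$ are $(aM)^{O(1)}$ for all $a\ge1$. Hence every tame polynomial in $(Y_t,\xi_t,u_t,z_t,I_t)$ has $L^2$ norm $M^{O(L)}$.

*Proof.* We always have $|u_t|,|z_t|\le A$. Assumption 3.1 gives $\Pr(|X_0|>A/4)\le2e^{-M^3/4}$. Each coordinate of the martingale in (2.1) has quadratic variation at most $2/T_0\le2M$. So its norm exceeds $A/2$ at some time with probability at most $2de^{-M^6/16}$.

Next, $I_t=\int\langle u,\xi-u\rangle dt+\int\langle u,dB\rangle$. The last term exceeds $A^2$ in absolute value at some time with probability at most $2e^{-A^2/2}$. Finally, $Y_t=X_0-(1-t)\xi_t$. The same representations give the moment bounds. ∎

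### 3.1 Approximation

A *test* is a function of the state $\theta=(Y,u,z,I)$ and the step $n$ of the form
$$\Gamma(\theta,n)=e^{-\kappa|z-z_n^\circ|^2}\,\mathsf p_n(\theta)\in\mathbb R^d,$$
where $\kappa\in[M^{-9},5]$, the centers $z_n^\circ$ are deterministic, and the $\mathsf p_n$ are deterministic tame polynomials.

We use the maximal inequality for VC classes [26, Sections 2.6 and 2.14]. If $(\psi_j,w_j)\in\mathbb R\times\mathbb R^{p}$, $j\le m'$, are i.i.d., then
$$\mathbb E\sup_{H}\Big|\frac1{m'}\sum_j\psi_j\mathbb I\{w_j\in H\}-\mathbb E[\psi_1\mathbb I\{w_1\in H\}]\Big|=O\big(\|\psi_1\|_{L^2}\sqrt{p/m'}\big),\tag{3.2}$$
where $H$ ranges over affine half-spaces.

**Theorem 3.3 (Approximation of Tests).** For every test $\Gamma$ there is a matrix $\Delta$, depending only on the initialization, such that the following holds with probability at least $1-2J^{-2}$. We have $\|\Delta\|_F\le J^3$, and
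$$|\nabla F_{W_0}(x)[\Delta]-\Gamma(\theta,n)|\le1/J$$
whenever $x$ is the input built from $(\theta,n)$ with $|\theta|\le4A^2$ and $|z|\le A$.

*Proof.* For these states $c'=(\theta,\mathbf e_n)/A^3$. Using the one-hot coordinates to select $n$, we write $\Gamma$ as a linear combination of functions $e^{-\kappa|z-z^\circ|^2}c^\alpha$ with $|\alpha|=O(L)$. The norms of the coefficients sum to $JM^{O(L)}$.

Split a standard Gaussian weight as $w=(w^z,w^c,w^0)$. Put $\zeta=\langle w^z,z\rangle+\langle w^c,c\rangle$ and $\omega=\sqrt{2\kappa}$. Since $|c|=1$, the Hermite polynomial $\mathrm{He}_\alpha$ satisfies
$$\mathbb E\big[\mathrm{He}_\alpha(w^c)\,e^{-i\omega\langle w^z,z^\circ\rangle}e^{i\omega\zeta}\big]=(i\omega)^{|\alpha|}e^{-\kappa}\,e^{-\kappa|z-z^\circ|^2}c^\alpha .$$
Both $\omega^{-|\alpha|}$ and $\|\mathrm{He}_\alpha\|_{L^2}=\sqrt{\alpha!}$ are at most $M^{O(L)}$.

Let $\varphi(\zeta)$ be $e^{i\omega\zeta}$ times the trapezoid that equals $1$ on $[-A^2,A^2]$ and vanishes outside $[-2A^2,2A^2]$. With $\phi_1$ the standard normal density on $\mathbb R$,
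$$\varphi(\zeta)=\mathbb E_{w^0}\Big[\frac{A^2\varphi'(-A^2w^0)}{\phi_1(w^0)}\,\mathbb I\{\zeta+A^2w^0\ge0\}\Big].$$
The fraction is $O(A^2)$, and $\zeta+A^2w^0=w^\top x$. Also $\Pr(|\zeta|>A^2)\le2e^{-A^2/4}$. Summing and taking real parts gives an $\mathbb R^d$-valued function $\psi$ with
$$\|\psi\|_{L^2}\le J^2,\qquad\big|\mathbb E[\psi(w)\mathbb I\{w^\top x\ge0\}]-\Gamma(\theta,n)\big|\le J^2e^{-M^2}.$$

Let $\Delta_j$ vanish except in its last coordinate, which is $\langle a_j,\psi(w_j(0))\rangle/(A^2\sqrt m)$. Then $\mathbb E\|\Delta\|_F^2\le J^4$ and
$$\nabla F_{W_0}(x)[\Delta]=\frac2m\sum_{j\le m/2}a_ja_j^\top\psi(w_j(0))\,\mathbb I\{w_j(0)^\top x\ge0\}.$$
By (3.2), the expected uniform deviation of this sum from its mean is $O(dJ^2\sqrt{J/m})\le J^{-4}$. Two applications of Markov's inequality finish the proof. ∎

### 3.2 Coupling

Let $\mathcal W=\{W:\max_j|w_j-w_j(0)|\le J^9/\sqrt m\}$.

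**Theorem 3.4 (Coupling Error).** With probability at least $1-J^{-2}$, for all $W\in\mathcal W$, $\|\Delta\|_F\le J^3$ and $|x|\le2A^2$,
$$\big|\nabla F_W(x)[W_0+\Delta]-\nabla F_{W_0}(x)[\Delta]\big|\le1/J .$$

*Proof.* Since $\nabla F_{W_0}(x)[W_0]=0$, only neurons whose activation differs between $W$ and $W_0$ contribute. Such neurons satisfy $|w_j(0)^\top x|\le J^9|x|/\sqrt m$. For $x\ne0$, this slab has Gaussian measure at most $J^{-11}$.

By (3.2) and Markov's inequality, with probability at least $1-J^{-2}$ every such slab contains at most a fraction $2J^{-11}$ of the neurons. By Cauchy–Schwarz, the difference is then at most
$$\sqrt d\,|x|\,\big(2J^{-11}J^9+\sqrt{2J^{-11}}\,J^3\big)\le1/J.\qquad∎$$

### 3.3 Calibration

The $J$ steps of (2.5) can reduce the denoising loss only by a bounded total amount. A test correlated with the residual would let SGD gain more than that amount, so no such test exists.

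**Theorem 3.5 (Calibration).** For every test $\Gamma$, the output of Algorithm 1 satisfies
$$\frac1J\sum_{n<J}\mathbb E\big\langle\Gamma(\theta_n,n),\ \xi_{t_n}-u_n\big\rangle\le M^{O(L)}J^{-1/2}.$$

*Proof.* Consider the event that the conclusions of Theorems 3.3 and 3.4 hold and that $\Omega$ holds in all $N$ training rounds. It fails with probability at most $4J^{-2}$. Steps 1–3 take place on this event.

*Step 1: a regret inequality.* Given a matrix $\Delta'$, put $W'=W_0+\Delta'$ and
$$\mathcal L_\tau=\mathcal L_\tau(W_\tau),\qquad\mathcal L'_\tau=\frac1{2J}\sum_n\big|u_n+\nabla F_{W_\tau}(x_n)[W']-\xi_{t_n}\big|^2 .$$
Convexity of the square gives $\langle\nabla\mathcal L_\tau(W_\tau),W_\tau-W'\rangle\ge\mathcal L_\tau-\mathcal L'_\tau$. As $\sqrt d\,|x_n|\le A^3$, the gradient in each neuron has norm at most $A^3\sqrt{2\mathcal L_\tau/m}$. Expanding $\|W_{\tau+1}-W'\|_F^2$ and summing gives, for every $N'\le N$,
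$$(1-\eta A^6)\sum_{\tau<N'}\mathcal L_\tau\le\sum_{\tau<N'}\mathcal L'_\tau+\frac{\|\Delta'\|_F^2}{2\eta}.\tag{3.3}$$
This holds however the inputs depend on $W_\tau$.

*Step 2: the iterates stay in $\mathcal W$.* Suppose $W_\tau\in\mathcal W$ for all $\tau<N'$, and take $\Delta'=0$. Theorem 3.4 gives $\mathcal L'_\tau\le3A^2$, so
$$\sum_{\tau<N'}\mathcal L_\tau\le6NA^2.\tag{3.4}$$
By Cauchy–Schwarz, each neuron has moved at most $4\eta NA^4/\sqrt m\le J^9/\sqrt m$ by round $N'$. Thus $W_{N'}\in\mathcal W$, and induction applies.

*Step 3: comparison with a small multiple of the test.* Take $\Delta'=\Delta/\sqrt J$, with $\Delta$ from Theorem 3.3. Then $\nabla F_{W_\tau}(x_n)[W']$ is within $2/J$ of $\Gamma(\theta_n,n)/\sqrt J$, and $|\Gamma(\theta_n,n)|\le M^{O(L)}$. Therefore
$$\mathcal L'_\tau\le\frac1J\sum_n\Big(\frac12|u_n-\xi_{t_n}|^2-\frac{\langle\Gamma(\theta_n,n),\xi_{t_n}-u_n\rangle}{\sqrt J}\Big)+\frac{M^{O(L)}}J .$$
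Since $|\xi_{t_n}|\le A$, the projection in (2.5) gives $\mathcal L_\tau\ge\frac1{2J}\sum_n|u_{n+1}-\xi_{t_n}|^2$. Insert both bounds in (3.3), and use (3.4) and $\|\Delta'\|_F^2/(\eta N)\le1/J$. With a bar denoting the average over $\tau<N$ and $n<J$, we obtain
$$J^{-1/2}\,\overline{\langle\Gamma(\theta_n,n),\xi_{t_n}-u_n\rangle}\le\frac12\,\overline{|u_n-\xi_{t_n}|^2-|u_{n+1}-\xi_{t_n}|^2}+\frac{M^{O(L)}}J.\tag{3.5}$$

*Step 4: expectations.* Both averages in (3.5) have $L^2$ norm $M^{O(L)}$ by Lemma 3.2. The failure event therefore contributes $M^{O(L)}/J$, and (3.5) also holds in expectation.

By (2.1), $\xi_{t_{n+1}}-\xi_{t_n}$ is centered and independent of $(u_{n+1},\xi_{t_n})$. Hence
$$\mathbb E|u_{n+1}-\xi_{t_n}|^2=\mathbb E|u_{n+1}-\xi_{t_{n+1}}|^2-\mathbb E|\xi_{t_{n+1}}-\xi_{t_n}|^2 .$$
The sum over $n$ on the right of (3.5) thus telescopes in expectation to at most $\mathbb E|\xi_{t_*}|^2\le A^2$, and its average is at most $A^2/J$. Finally, $W_\tau$ is independent of the path drawn in round $\tau$. So the expectation of the left side of (3.5) is $J^{-1/2}$ times the quantity in the theorem. ∎

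### 3.4 Likelihood Ratios

Fix one component $g(x)\phi(x-\mu)$ of $Q$. Put $\nu=\mu/\sqrt{t_*}$ and $\rho_t=\nu-u_t$, so that $|\rho_t|\le2A$. Define
$$S_t=\int_0^t\langle\rho,dY-u\,dt'\rangle=\langle\nu,Y_t-t\bar u_t\rangle-I_t,\qquad V_t=\int_0^t|\rho|^2dt'=\big|z_t-(\sqrt t\,\nu,0)\big|^2.\tag{3.6}$$
The second identity is the reason for self-conditioning: it makes $e^{-\kappa V_t}$ a Gaussian bump in the input of the network.

For $Z\sim\gamma$, let
$$G(t,y)=\mathbb E\,g\Big(\frac{y+(t_*-t)\nu+\sqrt{t_*-t}\,Z}{\sqrt{t_*}}\Big).$$
Then $G\ge0$ for $t\le t_*$, $G(0,0)=1$, and
$$\partial_tG+\langle\nu,\nabla G\rangle+\tfrac12\operatorname{tr}\nabla^2G=0.\tag{3.7}$$
By (2.2), the likelihood ratio of this component is
$$\Lambda_i=e^{S_{t_*}-V_{t_*}/2}\,G(t_*,Y_{t_*}).$$

Gaussian hypercontractivity gives $\|g\|_{L^2}\le9^r\|g\|_{L^1}=9^r$ under $\mathcal N(\mu,I)$. Expanding $g$ in its at most $(d+1)^{2r}$ Hermite terms shows that $G$ is a polynomial in $(t,y)$ of degree at most $2r$, with coefficients of total size $M^{O(r)}$. We may therefore fix an even integer $\ell=O(L)$, at least a large constant times $L$, such that
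$$G\,(1+|\rho_t|^2)+|\rho_t|\,|\nabla G|\le e^{\ell}\quad\text{along every path in }\Omega.\tag{3.8}$$

For a function $\Phi(t,Y,S,V)$, define
$$\mathcal D=\nabla_Y+\rho_t\,\partial_S,\qquad\mathcal A=\partial_t+\langle u_t,\nabla_Y\rangle+|\rho_t|^2\partial_V+\tfrac12\sum_{j=1}^d\mathcal D_j^2,$$
where $u_t$ and $\rho_t$ are treated as constants. This is the generator under the *model*. The next lemma lets us use it under the *data*.

**Lemma 3.6.** Let $\Phi=e^{-\kappa V}\mathsf p(t,Y,S,V)$, with $\kappa\in[M^{-9},5]$ and $\mathsf p$ tame. Then
$$\mathbb E\,\Phi_{t_*}\le\Phi_0+\mathbb E\int_0^{t_*}\mathcal A\Phi\,dt+e^{-\ell}.$$

*Proof.* By Itô's formula and (2.1),
$$\mathbb E\,\Phi_{t_*}-\Phi_0-\mathbb E\int_0^{t_*}\mathcal A\Phi\,dt=\mathbb E\int_0^{t_*}\langle\mathcal D\Phi,\xi_t-u_t\rangle\,dt .$$
The integral against $dB$ has mean zero by Lemma 3.2.

On $[t_n,t_{n+1})$ the drift is constant, and $(t,Y,S,V,\xi)$ moves by $M^{O(1)}\sqrt h$ in $L^2$. By the mean value theorem, Cauchy–Schwarz and Lemma 3.2, freezing the integrand at the grid times changes the right side by $M^{O(L)}\sqrt h$. By (3.6), the values of $\mathcal D\Phi$ at the grid times form a test. Theorem 3.5 then bounds the right side by $M^{O(L)}J^{-1/2}\le e^{-\ell}$. ∎

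**Theorem 3.7 (Likelihood Ratio Bound).** There is an event $\Omega_i$ with
$$\Pr(\Omega_i^c)\le Me^{-\ell},\qquad\mathbb E[\Lambda_i\mathbb I_{\Omega_i}]\le1+5e^{-\ell}.$$

*Proof. Step 1: moments.* For $\lambda\in[1/(4A),1]$ and even $D=O(L)$, let
$$\Psi_{\lambda,D}=e^{-2\lambda^2V}\sum_{j\le D,\ j\text{ even}}\frac{(2\lambda S)^j}{j!}.$$
Then $\mathcal A\Psi_{\lambda,D}=|\rho|^2(\partial_V+\frac12\partial_S^2)\Psi_{\lambda,D}\le0$. Lemma 3.6, applied to $(2-t)\Psi_{\lambda,D}$, gives
$$\mathbb E\,\Psi_{\lambda,D}(t_*)+\mathbb E\int_0^{t_*}\Psi_{\lambda,D}\,dt\le3.\tag{3.9}$$

Now fix $K=10^5\ell$ and $D=2K$. Let $\Omega_i$ be the event that $\Omega$ holds, that $\Psi_{1,D}(t_*)\le e^\ell$, and that $\Psi_{\lambda,\ell}(t_*)\le e^\ell$ for every $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge1/(4A)$. There are $O(\log M)$ conditions, so Markov's inequality gives $\Pr(\Omega_i^c)\le Me^{-\ell}$.

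*Step 2: a surrogate for $\Lambda_i$.* Define
$$\mathsf T(S)=\sum_{j\le D}\frac{S^j}{j!},\qquad\chi(V)=e^{-4V}\sum_{j\le K}\frac{(4V)^j}{j!},\qquad\Phi=\chi(V)\,e^{-V/2}\,\mathsf T(S)\,G(t,Y).$$
Since $D$ is even, $\mathsf T>0$, so $\Phi\ge0$. Also $\Phi_0=1$. The number $\chi(V)$ is the probability that a Poisson variable of mean $4V$ is at most $K$. Thus $\chi$ is decreasing, and Chernoff's bound gives
$$\chi(V)\le2^Ke^{-2V},\qquad1-\chi(V)\le2^{-K}e^{4V}.\tag{3.10}$$
Using (3.7), we compute
$$\mathcal A\Phi=e^{-V/2}\Big(\chi'\,\mathsf T\,G|\rho|^2+\tfrac12\chi\,(\mathsf T''-\mathsf T)\,G|\rho|^2+\chi\,(\mathsf T'-\mathsf T)\langle\rho,\nabla G\rangle\Big).$$
The first term is nonpositive. For the others, use
$$\frac{|S|^{D-1}}{(D-1)!}\le\frac{S^D}{D!}+\frac{S^{D-2}}{(D-2)!}.$$
This shows that $\frac12|\mathsf T''-\mathsf T|$ and $|\mathsf T'-\mathsf T|$ are both at most $2^{2-D}e^{2V}\Psi_{1,D}$. With (3.10),
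$$\mathcal A\Phi\le2^{2-K}\,\Psi_{1,D}\,\big(G|\rho|^2+|\rho||\nabla G|\big).$$
Apply (3.8) and (3.9) on $\Omega$, and Cauchy–Schwarz with Lemma 3.2 on $\Omega^c$. This gives $\mathbb E\int\mathcal A\Phi\,dt\le2^{2-K}(3e^\ell+1)\le e^{-\ell}$. By Lemma 3.6,
$$\mathbb E\,\Phi_{t_*}\le1+2e^{-\ell}.\tag{3.11}$$

*Step 3: domination.* We claim that on $\Omega_i$, with all quantities evaluated at $t_*$,
$$\Lambda_i\le\frac{\Phi}{1-e^{-\ell}}+e^{-\ell}.\tag{3.12}$$

Suppose first that $V>10^4\ell$. Since $V\le4A^2$, one of the dyadic $\lambda$ in Step 1 satisfies $\ell/4<\lambda^2V\le\ell$. Then $(2\lambda S)^\ell/\ell!\le e^{3\ell}$, so
$$|S|\le\frac{e^3\ell}{2\lambda}\le e^3\sqrt{\ell V}\le V/4 .$$
Hence $\Lambda_i\le e^{-V/4+\ell}\le e^{-\ell}$.

Suppose next that $V\le10^4\ell$. Then $\chi(V)\ge1-e^{-\ell}$ by (3.10), and
$$S^D/D!\le2^{-D}e^{2V+\ell}\le e^{-2\ell}.$$
In particular $|S|\le(D!)^{1/D}\le(D+1)/2$. Bounding the tail of the exponential series by a geometric series gives $|e^S-\mathsf T(S)|\le S^D/D!\le e^{-2\ell}$. Since $G\le e^\ell$, (3.12) follows.

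Combining (3.11) and (3.12) proves the theorem. ∎

### 3.5 Score Estimation and Generalization

**Theorem 3.8 (Oracle Inequalities).** Let $P$ be any distribution satisfying Assumption 3.1. Algorithm 1 and its sampler use $M^{O(\log k+(r+1)\log M)}$ samples, neurons and arithmetic operations, and
$$\mathbb E\,\mathcal E\le\inf_{Q\in\mathcal G_{k,r}}\mathrm{KL}(P_{T_0}\|Q)+\epsilon,\tag{3.13}$$
$$\mathbb E\,\mathsf H^2(P_{T_0},\hat P)\le2\inf_{Q\in\mathcal G_{k,r}}\mathsf H^2(P_{T_0},Q)+\epsilon.\tag{3.14}$$
By (2.3) and (2.4), the right side of (3.13) bounds both the expected score error and $\mathbb E\,\mathrm{KL}(P_{T_0}\|\hat P)$.

*Proof.* The cost is a fixed power of $J$. Fix $Q\in\mathcal G_{k,r}$ and let $\Omega_*=\bigcap_i\Omega_i$. Put $\beta=kMe^{-\ell}$. By the choice of $\ell$, we may assume that $\beta$ is below any given fixed power of $1/M$. Theorem 3.7 gives
$$\Pr(\Omega_*^c)\le\beta,\qquad\mathbb E[\Lambda\mathbb I_{\Omega_*}]\le1+\beta .$$

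By (3.6), and uniformly over the components,
$$\log\Lambda_i\le2R(|Y_{t_*}|+A)+|I_{t_*}|+O(r)\log\big(M(1+|Y_{t_*}|)\big).$$
So the positive part of $\log\Lambda$ has $L^2$ norm $M^{O(1)}$. Using $\log\Lambda\le\Lambda-1$ on $\Omega_*$, we get
$$\mathbb E\log\Lambda\le2\beta+M^{O(1)}\sqrt\beta\le\epsilon .$$
With (3.1), this proves (3.13).

For (3.14), let $f=(d\mathbb Q/d\mathbb P)^{1/2}$ and $\hat f=(d\hat{\mathbb P}/d\mathbb P)^{1/2}$, so that $\Lambda=f^2/\hat f^2$. The AM–GM inequality gives $\Lambda+2\hat f+f^2\ge4f$. Multiply by $\mathbb I_{\Omega_*}$, take expectations, and use $\mathbb Ef^2=1$:
$$2+\beta+2\,\mathbb E\hat f\ge4\,\mathbb Ef-4\sqrt\beta .$$
Thus $1-\mathbb E\hat f\le2(1-\mathbb Ef)+\epsilon$. Here $1-\mathbb Ef=\mathsf H^2(P_{T_0},Q)$, while $1-\mathbb E\hat f\ge\mathbb E\,\mathsf H^2(P_{T_0},\hat P)$ by data processing. ∎

For a mixture of $k$ identity-covariance Gaussians with means of norm at most $R$, both infima vanish. Continuous mixtures are covered as well.

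**Corollary 3.9.** Let $P=\pi*\gamma$. Suppose that the support of $\pi$ lies in the centered ball of radius $R_0\ge1$ and is covered by $k_0$ balls of radius $\varrho\le R_0$. Then Algorithm 1 achieves $\mathbb E\,\mathsf H^2(P,\hat P)=O(\epsilon)$ at cost $M^{O(\varrho^2+\log(k_0M))}$, where $M=\mathrm{poly}(d,R_0,1/\epsilon,\log k_0)$.

*Proof.* Take $r=0$, $R=O(R_0+\sqrt d)$ and $T_0=\epsilon/R_0$. By convexity, $\mathsf H^2(P,P_{T_0})\le\epsilon$. The law $P_{T_0}$ is a location mixture with the same covering property. Split its mixing measure into at most $k_0$ pieces of diameter at most $2\varrho$, and normalize them to probability measures $\pi^{(j)}$.

Let $Q$ be the uniform mixture over $k$ independent means drawn from this mixing measure. By Jensen's inequality,
$$\mathbb E\chi^2(Q\|P_{T_0})\le\frac1k\sum_{j}\mathbb E_{\mu,\mu'\sim\pi^{(j)}}\int\frac{\phi(x-\mu)^2}{\phi(x-\mu')}dx\le\frac{k_0e^{4\varrho^2}}k .$$
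Choose $k=\lceil k_0e^{4\varrho^2}/\epsilon\rceil$ and apply (3.14). ∎

For example, if $\pi$ lives on a $d_0$-dimensional manifold covered by $R_0^{O(d_0)}$ unit balls, the cost is $M^{O(d_0\log M)}$.

We now drop the mixture assumption. Let $\mathcal I(P\|Q)=\mathbb E_P|\nabla\log(p/q)|^2$. The deficit in the Gaussian log-Sobolev inequality is
$$\delta(P)=\tfrac12\mathcal I(P\|\gamma)-\mathrm{KL}(P\|\gamma)\ge0 .$$

**Theorem 3.10 (General Distributions).** Suppose that Assumption 3.1 holds and $\delta(P_{T_0})\le\delta$. Then Algorithm 1 achieves $\mathbb E\,\mathsf H^2(P_{T_0},\hat P)=O(\epsilon)$ at cost
$$\exp\Big(O\Big(\frac{1+\delta}\epsilon\log^2M\Big)\Big),\qquad M=\mathrm{poly}(d,R,1/T_0,1/\epsilon,1+\delta).$$

*Proof.* Take $r=\lceil(1+\delta)/\epsilon\rceil$ and $k=\lceil e^{2r}\rceil$, and enlarge $R$ to $\sqrt{2r(R^2+d)}$. By Lemma A.1, the infimum in (3.14) is $O(\epsilon)$. ∎

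The deficit is invariant under translations and does not increase along the forward process. It is at most $K^2/2$ if $\log(p/\phi)$ is $K$-Lipschitz. Mixing $k$ distributions raises their average deficit by at most $\log k$, since $\mathcal I$ is convex and KL drops by at most $\log k$. So for fixed accuracy, Theorem 3.10 learns any mixture of polynomially many arbitrarily placed, $O(1)$-log-Lipschitz perturbations of Gaussians in quasi-polynomial time.

## 4 Lower Bounds

Both results of this section are proved in Appendix B.

A statistical query of tolerance $\tau$ returns $\mathbb E_P\varphi$ up to an adversarial error $\tau$, for a chosen $\varphi:\mathbb R^d\to[-1,1]$.

**Theorem 4.1 (Statistical Queries).** There is $c>0$ such that the following holds for all large $d$ and $1/d\le\epsilon\le c$. Let $R=d$ and $T_0=1$. Suppose that an algorithm makes $n_0$ queries of tolerance $\tau$ and, for every $P$ satisfying Assumption 3.1, outputs $\hat P$ with
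$$\mathbb E\,\mathrm{KL}(P_1\|\hat P)\le\inf_{Q\in\mathcal G_{2,0}}\mathrm{KL}(P_1\|Q)+\epsilon .$$
Then $n_0/\tau^2\ge d^{\,c\log(1/\epsilon)}$.

For $\epsilon=1/d$ this is $d^{\Omega(\log d)}$. Theorem 3.8 costs $d^{O(\log d)}$ for every $k\le\mathrm{poly}(d)$, so the two bounds agree up to the constant in the exponent.

The second result concerns predictors that are linear in fixed features, such as a linearized network without self-conditioning. Let $f_*(x)$ be the first coordinate of $x+\nabla\log p_1(x)$.

**Theorem 4.2 (Fixed Kernels).** Let $d$ be large and $k=\lfloor d^{1/4}\rfloor$. Let $\varphi$ map $\mathbb R^d$ to a Hilbert space, with $\mathbb E_\gamma\|\varphi\|^2\le1$. There is a mixture $P$ of $k+1$ identity-covariance Gaussians, with means of norm $O(k)$, such that
$$\mathbb E_{P_1}\big(\langle\Theta,\varphi\rangle-f_*\big)^2\le\tfrac1{20}\quad\Longrightarrow\quad\|\Theta\|\ge2^{k-2}.$$

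Our network also stays near its initialization. It escapes this bound because its inputs depend on the trained weights.

## 5 Conclusion and Discussions

With self-conditioning, SGD on the denoising loss matches the best Gaussian mixture on arbitrary data, at a cost that is optimal in order of exponent among statistical query algorithms. For general distributions, the log-Sobolev deficit takes the place of the dimension in the exponent.

The result has limits. The constants are very large, so it is not a practical prescription. The guarantees hold in expectation for a random iterate, each step uses a fresh sample, and the running statistics in the input were chosen for the proof. The benchmark components have identity covariance, up to their polynomial factors. It remains open whether SGD can compete with mixtures of general well-conditioned covariances, and whether it can learn exact location mixtures in polynomial time.

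# Appendix

## A Auxiliary Result for Theorem 3.10

Eldan, Lehec and Shenfeld [23] relate a small deficit to closeness to Gaussian mixtures in Wasserstein distance, and we use their formula for the deficit. The next lemma gives a Hellinger approximation that is useful even when the deficit is large.

**Lemma A.1.** Suppose that Assumption 3.1 holds and $\delta(P_{T_0})\le\delta$. Let $r\ge1$ and $k=\lceil e^{2r}\rceil$, and allow means of norm up to $R'=\sqrt{2r(R^2+d)}$. Then some $Q\in\mathcal G_{k,r}$ satisfies $\mathsf H^2(P_{T_0},Q)=O((1+\delta)/r)$.

*Proof. Step 1: two halves of the path.* Let $f=p_{T_0}/\phi$, which is smooth and positive, and let $f'=f*\mathcal N(0,I/2)$. In this proof, $Y$ is the bridge process on $[0,1]$ that ends at $X\sim P_{T_0}$. Its drift is a martingale with $b_1=\nabla\log f(X)$ and $b_{1/2}=\nabla\log f'(Y_{1/2})$. The function $E(t)=\mathbb E|b_t|^2$ is nondecreasing, and [22, 23]
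$$\mathrm{KL}\big(\mathrm{Law}(Y_t)\,\|\,\mathcal N(0,tI)\big)=\frac12\int_0^tE,\qquad\delta(P_{T_0})=\frac12\int_0^1\big(E(1)-E(t)\big)dt .$$

Put $U=Y_{1/2}$ and $U'=X-U$. Their joint density with respect to $\mathcal N(0,I/2)^{\otimes2}$ is $f(U+U')$, so they are exchangeable. Writing $\mathrm{MI}$ for mutual information, the two formulas give
$$\mathbb E|b_1-b_{1/2}|^2\le4\delta,\qquad \mathrm{MI}(U;U')=\frac12\int_0^{1/2}\big(E(t+\tfrac12)-E(t)\big)dt\le\delta.\tag{A.1}$$

*Step 2: a latent variable.* Let $\zeta$ be a conditionally independent copy of $U$ given $U'$. Let $P^\zeta$ be the law of $X$ given $\zeta$, and put $\mu_\zeta=\nabla\log f'(\zeta)$. Then $\mathrm{MI}(\zeta;X)\le\mathrm{MI}(\zeta;U')\le\delta$.

Given $\zeta$, the pair $(U,U')$ has relative density
$$F_\zeta(U,U')=\frac{f(U+U')\,f(\zeta+U')}{f'(U')\,f'(\zeta)} .$$
Since $(p^\zeta/\phi)(x)=\mathbb E_{Z\sim\gamma}F_\zeta(\frac{x+Z}2,\frac{x-Z}2)$, differentiation gives
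$$\nabla\log\frac{p^\zeta}\phi(X)=\mathbb E\Big[\nabla\log f(X)+\tfrac12\big(\nabla\log f(\zeta+U')-\nabla\log f'(U')\big)\ \Big|\ X,\zeta\Big].$$
Consider the four vectors
$$\nabla\log f(X),\qquad\nabla\log f'(U'),\qquad\nabla\log f(\zeta+U'),\qquad\mu_\zeta .$$
By exchangeability and (A.1), consecutive ones are within $2\sqrt\delta$ in $L^2$. Hence
$$\mathbb E\,\mathcal I\big(P^\zeta\,\|\,\mathcal N(\mu_\zeta,I)\big)\le49\delta .$$

*Step 3: polynomial approximation.* Under $\mathcal N(\mu_\zeta,I)$, the function $\psi=(p^\zeta/\phi(\cdot-\mu_\zeta))^{1/2}$ has norm one. Its Dirichlet energy is $\mathcal I_\zeta/4$, where $\mathcal I_\zeta$ is the Fisher information in the last display. Its Hermite projection $\psi_r$ onto degree $r$ therefore satisfies $1-\|\psi_r\|^2\le\mathcal I_\zeta/(4r)$.

Let $Q^\zeta$ have density $\psi_r^2\,\phi(\cdot-\mu_\zeta)/\|\psi_r\|^2$. Then $\mathsf H^2(P^\zeta,Q^\zeta)\le1-\|\psi_r\|\le\mathcal I_\zeta/(4r)$.

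If $|\mu_\zeta|>R'$, set $Q^\zeta=\gamma$ instead. This has probability at most $1/r$, because $\mathbb E|b_{1/2}|^2\le\mathbb E|X|^2+d\le2(R^2+d)$. Altogether, $\mathbb E\,\mathsf H^2(P^\zeta,Q^\zeta)=O((1+\delta)/r)$.

*Step 4: sampling the components.* This is Wyner's soft covering argument [27]. Draw independent copies $\zeta_1,\dots,\zeta_k$ of $\zeta$ and let $\bar P=\frac1k\sum_iP^{\zeta_i}$. Split the ratio $p^\zeta/p_{T_0}$ according to whether it exceeds $e^r$, and bound the variance of the bounded part. This gives
$$\mathbb E\,\mathrm{TV}(P_{T_0},\bar P)\le\tfrac12\sqrt{e^r/k}+\Pr\Big(\log\frac{p^\zeta}{p_{T_0}}(X)>r\Big)\le e^{-r/2}+\frac{1+\delta}r .$$
The last step holds because the positive part of the logarithm has mean at most $\mathrm{MI}(\zeta;X)+1$.

Now $\mathsf H^2\le\mathrm{TV}$, $\mathsf H^2$ is jointly convex, and $\mathsf H$ is a metric. So $Q=\frac1k\sum_iQ^{\zeta_i}$ satisfies the claim in expectation, and hence for some choice of the $\zeta_i$. ∎

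## B Proofs of Theorems 4.1 and 4.2

We use a hidden direction, as in [24], and a Gram matrix bound, as in [25]. Let $v$ and $v'$ be independent uniform unit vectors orthogonal to the first basis vector $\mathbf e$ of $\mathbb R^d$. Let $h_n=\mathrm{He}_n/\sqrt{n!}$ and $h_n^v(x)=h_n(\langle v,x\rangle)$.

The Gram kernel of these functions in $L^2(\gamma)$ is $\langle v,v'\rangle^n$. Its Hilbert–Schmidt norm is at most $\vartheta_n=(2n/(d-1))^{n/2}$. Therefore, for a scalar function $a$ and a Hilbert-valued function $\varphi$,
$$\big\|\mathbb E_v[a(v)h_n^v]\big\|_{L^2(\gamma)}^2\le\vartheta_n\,\mathbb E_va^2,\qquad\mathbb E_v\big\|\mathbb E_\gamma[\varphi h_n^v]\big\|^2\le\vartheta_n\,\mathbb E_\gamma\|\varphi\|^2.\tag{B.1}$$

*Proof of Theorem 4.1.* Let $n$ be even. The zeros of $h_n$ lie in $[-2\sqrt n,2\sqrt n]$. On that interval, the identity $\mathrm{He}_n(y)=\mathbb E(y+iZ)^n$, with $Z$ standard normal, gives $|h_n|\le5^n$. So $P^v=(1+5^{-n}h_n^v)\gamma$ is a probability distribution. By Cauchy–Schwarz, it satisfies Assumption 3.1 with $R=d$. Its forward evolution is $P_1^v=(1+\kappa h_n^v)\gamma$, where $\kappa=(5\sqrt e)^{-n}\ge9^{-n}$.

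Put $\mu=9\sqrt n\,v$ and $Z_\mu=\phi(\cdot-\mu)/\phi-1$. Under $P_1^v$, the mean of $Z_\mu$ is $\kappa|\mu|^n/\sqrt{n!}\ge1$. Its second moment is at most $e^{C'n}$ for an absolute constant $C'\ge1$. Let $Q=(1-w)\gamma+w\,\mathcal N(\mu,I)$ with $w=e^{-C'n}/2$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\mathbb E_{P_1^v}\log(q/\phi)\ge e^{-C'n}/4 .$$
Choose the largest even $n$ for which the right side is at least $2\epsilon$, so that $n=\Theta(\log(1/\epsilon))$. For every $v$, the algorithm's gain $\mathbb E_{P_1^v}\log(\hat p/\phi)$ must then be at least $\epsilon$ in expectation.

Fix the randomness of the algorithm, and answer each query by $\mathbb E_\gamma\varphi$ whenever that answer is valid. Let $\mathsf S$ be the set of $v$ for which all these answers are valid. By (B.1), $\Pr(\mathsf S^c)\le n_0\vartheta_n/\tau^2$. Outside $\mathsf S$, the gain is at most $\mathrm{KL}(P_1^v\|\gamma)\le1$.

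On $\mathsf S$ the output does not depend on $v$. With $\bar P=\mathbb E[P_1^v\mid v\in\mathsf S]$, this set contributes at most
$$\Pr(\mathsf S)\,\mathrm{KL}(\bar P\|\gamma)\le\Pr(\mathsf S)\,\chi^2(\bar P\|\gamma)\le\vartheta_n,$$
again by (B.1). Hence $\epsilon\le\vartheta_n(1+n_0/\tau^2)$. Since $\epsilon\ge e^{-O(n)}$ and $\vartheta_n\le d^{-n/3}$ for large $d$, the theorem follows. ∎

*Proof of Theorem 4.2.* Let $\pi_i=2^{-k}\binom ki$ and $\mu_i=(-1)^i\mathbf e+10\,i\,v$ for $0\le i\le k$. Take $P=\sum_i\pi_i\,\mathcal N(\sqrt e\,\mu_i,I)$. Then $P_1=\sum_i\pi_i\,\mathcal N(\mu_i,I)$, and $f_*$ is the posterior mean of the label $(-1)^i$. The means are $10$ apart along $v$, so $f_*$ predicts the label with mean squared error below $10^{-3}$.

Suppose that $f=\langle\Theta,\varphi\rangle$ satisfies the hypothesis. Then it predicts the label with mean squared error at most $0.051$. Change measure from $\mathcal N(\mu_i,I)$ to $\mathcal N(10iv,I)$. The density ratio has second moment $e$, so Cauchy–Schwarz gives
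$$\mathbb E_\gamma[fZ_v]\ge1-\sqrt{0.051e}\ge\frac12,\qquad Z_v=\sum_i(-1)^i\pi_i\,\frac{\phi(\cdot-10iv)}\phi .$$

A $k$-th finite difference annihilates polynomials of degree below $k$. Hence $Z_v=\sum_{n\ge k}\alpha_nh_n^v$ with $|\alpha_n|\le(10k)^n/\sqrt{n!}$. By (B.1), for large $d$,
$$\big(\mathbb E_v\|\mathbb E_\gamma[\varphi Z_v]\|^2\big)^{1/2}\le\sum_{n\ge k}\big(20\,k^{3/4}(d-1)^{-1/4}\big)^n\le2^{1-k}.$$
Choose $v$ with $\|\mathbb E_\gamma[\varphi Z_v]\|\le2^{1-k}$. Then $\frac12\le2^{1-k}\|\Theta\|$. ∎
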